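# THE ISHIKAWA ITERATION FOR NON-LIPSCHITZ PSEUDOCONTRACTIVE MAPPINGS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the Ishikawa iterates of a uniformly continuous pseudocontractive self-mapping of a bounded convex set have residuals tending to zero, under Ishikawa's conditions on the parameters. We prove that this always happens in 2-uniformly smooth spaces. Conversely, if it always happens in $L_2([0,1];E)$, then the Banach space $E$ is 2-uniformly smooth. It always happens in $L_p[0,1]$ exactly when $2\le p<\infty$. For $1\le p<2$ and nonincreasing inner step sizes, some multistep version of the iteration has this property for all $\nu$-Hölder pseudocontractions in all $p$-uniformly smooth spaces if and only if $\nu>1-p/2$. For arbitrary normed spaces this critical exponent is $1/2$, and the classical two-step iteration suffices when $\nu>(\sqrt5-1)/2$. The counterexamples are three-dimensional.

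**Key Words and Phrases:** Asymptotic regularity, Hölder continuity, Ishikawa iteration, pseudocontractive mapping, uniform continuity, uniformly smooth space.

**2020 Mathematics Subject Classification:** 46B20, 47H06, 47H09, 47H10, 47J26.

## 1. Introduction

Let $C$ be a nonempty convex subset of a real normed space $E$. A functional $g\in E^*$ is *norming* for $x$ if $\|g\|\le1$ and $g(x)=\|x\|$. For $T\colon C\to C$ we write $A=I-T$, and $F(T)$ denotes the set of fixed points. The mapping $T$ is called

i. *pseudocontractive* if, for all $x,y\in C$, some norming functional $g$ for $x-y$ satisfies
$$g(Ax-Ay)\ge0;\tag{1.1}$$

ii. *uniformly continuous* if $\omega(t):=\sup\{\|Tx-Ty\|:\|x-y\|\le t\}\to0$ as $t\to0$;

iii. *$\nu$-Hölder*, where $0<\nu\le1$, if $\omega(t)=O(t^\nu)$.

A sequence $\{x_n\}\subset C$ is called *asymptotically regular* if $\|x_n-Tx_n\|\to0$.

In 1974, Ishikawa [13] introduced the iteration
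$$y_n=(1-\beta_n)x_n+\beta_nTx_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nTy_n,\tag{1.2}$$
where $\alpha_n\le\beta_n\to0$ and $\sum\alpha_n\beta_n=\infty$. He proved its convergence for Lipschitz pseudocontractions of compact convex sets in Hilbert spaces.

In 1999, Chidume and Moore [8] treated continuous mappings in Hilbert spaces under an additional summability condition. In 2001, Chidume and Mutangadura [9] showed that the one-step Mann iteration can fail even in the Euclidean plane.

In 2004, Chidume and Zegeye [10] obtained asymptotically regular sequences for Lipschitz pseudocontractions in arbitrary Banach spaces. They used Bruck's regularized scheme [5] in place of (1.2). The problem of extending Ishikawa's theorem itself beyond Hilbert spaces is discussed in [6].

In 2025, Belay, Zegeye and Boikanyo [3] solved split equality fixed point problems for uniformly continuous pseudocontractive self-mappings in Hilbert spaces. They treat each mapping by the step $x\mapsto x-\beta A(x-\beta Ax)$, which differs from (1.2), with $\alpha_n=\beta_n=\beta$, only by the term $\beta^2Ax$. Their argument is written with a Lyapunov functional from Banach space theory, but it needs $A$ to be monotone. Condition (1.1) gives monotonicity only in the presence of an inner product. This suggests the following question.

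**Question 1.1.** *In which spaces does uniform continuity make the iteration (1.2) asymptotically regular, and how much continuity is needed in other spaces?*

We show that uniform continuity suffices in every 2-uniformly smooth space (Theorem 3.1). No bound on the smoothness constant is imposed; see [7] for the drawback of such bounds. After passing to $L_2([0,1];E)$, this property characterizes 2-uniform smoothness (Theorem 3.3). In $p$-uniformly smooth spaces with $1\le p<2$, the critical Hölder exponent for the family of multistep Ishikawa iterations with nonincreasing $\{\beta_n\}$ is $1-p/2$ (Corollary 3.1). We know of no earlier result of this kind for non-Lipschitz mappings that are not strongly pseudocontractive in some sense.

The positive results start from a two-index inequality of the type used by Kobayashi [14]. We treat it as a diffusion inequality, an idea related to the random walk analysis of the Mann iteration in [1, 11]. The counterexamples start from a truncated planar rotation, as in [9]. We couple it to a non-Lipschitz coordinate whose numerical oscillations keep the rotation going.

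## 2. Preliminaries

For $1\le p\le2$, the space $E$ is *$p$-uniformly smooth* if there is $S>0$ such that
$$\|x+y\|^p+\|x-y\|^p\le2\|x\|^p+S\|y\|^p\quad\text{for all }x,y\in E.\tag{2.1}$$
For $p>1$ this is equivalent to the modulus of smoothness being $O(t^p)$. Every normed space satisfies (2.1) with $p=1$, and $L_p$ is $\min\{p,2\}$-uniformly smooth for $1\le p<\infty$ (see [2]).

Let $E_p$ be the real space $\mathbb C\times\mathbb R$ with norm $(|z|^p+|w|^p)^{1/p}$. It embeds isometrically in $L_p[0,1]$: use a suitable multiple of $\operatorname{Re}(ze^{4\pi\mathrm it})$ on $[0,1/2]$ and the constant $2^{1/p}w$ on $(1/2,1]$.

**Lemma 2.1** (cf. [17]). *Suppose that (2.1) holds with $p>1$, and let $\Phi=\|\cdot\|^p$. Then $\Phi$ is differentiable, $\Phi'(x)=p\|x\|^{p-1}g$ for every $g$ norming for $x$, and*
$$0\le\Phi(x+y)-\Phi(x)-\Phi'(x)y\le S\|y\|^p,\qquad\|\Phi'(x+y)-\Phi'(x)\|\le4S\|y\|^{p-1}.$$

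*Proof.* The functional $p\|x\|^{p-1}g$ is a subgradient of $\Phi$ at $x$. Using it to bound $\Phi(x-y)$ from below in (2.1) gives the first estimate, and hence differentiability. If $\|h\|=\|y\|$, then
$$\Phi'(x+y)h\le\Phi(x+y+h)-\Phi(x+y)\le\Phi'(x)h+2^pS\|y\|^p.$$
This gives the second estimate. □

**Lemma 2.2** (cf. [15]). *Let $V_n$ be compact intervals and let $F_n\colon V_n\to\mathbb R$ be continuous with $F_n(V_n)\supset V_{n+1}$. Then there are $W_n\in V_n$ with $W_{n+1}=F_n(W_n)$ for all $n$.*

*Proof.* The starting points that follow the first $n$ intervals form a decreasing sequence of nonempty compact sets. □

## 3. Main results

We work under the following assumptions.

**Conditions**

(C1) $C$ is a nonempty, bounded and convex subset of a real normed space $E$;

(C2) $T\colon C\to C$ is uniformly continuous and pseudocontractive;

(C3) $0<\alpha_n\le\beta_n\le1$, $\beta_n\to0$ and $\sum_n\alpha_n\beta_n=\infty$.

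**Algorithm 3.1**

**Initialization:** Fix an integer $k\ge2$ and a point $x_1\in C$.

**Step 1:** Put $y_n^0=x_n$ and compute
$$y_n^m=(1-\beta_n)x_n+\beta_nTy_n^{m-1},\qquad1\le m\le k-1.\tag{3.1}$$

**Step 2:** Compute $x_{n+1}=(1-\alpha_n)x_n+\alpha_nTy_n^{k-1}$, and return to Step 1.

For $k=2$ this is (1.2). For larger $k$ it is the multistep iteration of [16] with equal inner parameters. We also define $y_n^k$ by (3.1).

For the positive results, we rescale the norm and discard finitely many terms so that $\operatorname{diam}C\le1$ and $\beta_n\le1/2$. Put
$$y_n=y_n^{k-1},\qquad u_n=y_n^k,\qquad e_n=y_n-u_n,\qquad v_n=u_n-Ty_n,$$
$$\lambda_n=\frac{\beta_n}{1-\beta_n},\qquad\theta_n=\frac{\alpha_n}{\beta_n},\qquad h_n=\theta_n\lambda_n,\qquad t_n=\sum_{m<n}h_m.$$
Then $\|v_n\|\le1$, $\sum h_n\lambda_n=\infty$, and
$$u_n=x_n-\lambda_nv_n,\qquad x_{n+1}=(1-\theta_n)x_n+\theta_nu_n=x_n-h_nv_n.\tag{3.2}$$
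For $\Phi=\|\cdot\|^p$, where $1\le p\le2$, define
$$R_{ij}=\frac{\Phi(u_i-u_j)-\Phi(x_i-u_j)}{\lambda_i}+\frac{\Phi(u_i-u_j)-\Phi(u_i-x_j)}{\lambda_j}.$$

**Lemma 3.1.** *Assume (C1)–(C3). Suppose that for every $L\ge1$ there are nonnegative sequences $\{\varepsilon_n\}$ and $\{\delta_n\}$ with $\varepsilon_n\to0$ and $\sum h_n\delta_n<\infty$ such that*
$$R_{ij}\le\varepsilon_i\lambda_i+\varepsilon_j\lambda_j+\delta_j\quad\text{whenever }j<i\text{ and }t_i-t_j\le L.\tag{3.3}$$
*Then $\{x_n\}$ is asymptotically regular.*

*Proof.* Fix $L\ge1$ and $\eta\in(0,1/4)$, and put $c=1/(3L^2)$. Choose $n_0$ such that $\lambda_n\le\eta$ and $\varepsilon_n\le c$ for $n\ge n_0$, and $\sum_{n\ge n_0}h_n\delta_n\le\eta$. Let $n_1$ be the least index with $c\sum_{n_0\le n<n_1}h_n\lambda_n\ge1$. Set
$$q_n=\begin{cases}\delta_n-c\lambda_n,&n<n_1,\\ \delta_n,&n\ge n_1,\end{cases}\qquad\pi_n=1+\sum_{n_0\le m<n}h_mq_m.$$

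Introduce formal nodes $X_{n_0},U_{n_0},X_{n_0+1},U_{n_0+1},\dots$, ranked in this order. Each node $P$ has a position $x(P)$, a time $t(P)$ and a penalty $\pi(P)$, namely
$$X_n:\ (x_n,\ t_n,\ \pi_n),\qquad U_n:\ (u_n,\ t_n+\lambda_n,\ \pi_n+\lambda_nq_n).$$
By (3.2), the triple of $X_{n+1}$ is the average of those of $X_n$ and $U_n$ with weights $1-\theta_n$ and $\theta_n$. Every penalty is at least $-2c\eta^2\ge-\eta$, and $\pi_n\le\eta$ for $n\ge n_1$.

Let $f(\tau)=2\tau/L-\tau^2/L^2$. For pairs of nodes with $\tau:=t(P)-t(Q)\in[0,L]$, put
$$G(P,Q)=\Phi(x(P)-x(Q))-f(\tau)-\pi(P)-\pi(Q).$$
We claim that $G\le7\eta$. Restrict the nodes to an arbitrary finite initial segment. Among the pairs maximizing $G$, choose one with the least sum of ranks.

**Case I.** Suppose that $\tau\le2\eta$, or $\tau\ge L-\eta$, or one of the nodes is $X_{n_0}$. In the first situation, (3.2) gives $\|x(P)-x(Q)\|\le5\eta$, so $G\le7\eta$. In the second, $f(\tau)\ge1-\eta$, so $G\le3\eta$. In the third, one penalty equals $1$, so $G\le\eta$.

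**Case II.** Suppose that Case I does not occur. Changing one time by at most $\eta$ then keeps $\tau$ in $[0,L]$. If $P=X_{i+1}$, the convexity of $\Phi$ and $-f$ gives
$$G(P,Q)\le(1-\theta_i)G(X_i,Q)+\theta_iG(U_i,Q).$$
A pair of smaller rank would then be a maximizer. The same argument applies to $Q$. Hence $P=U_i$ and $Q=U_j$, where $0<t_i-t_j<L$. Maximality and (3.3) give
$$\begin{aligned}0&\le\frac{G(U_i,U_j)-G(X_i,U_j)}{\lambda_i}+\frac{G(U_i,U_j)-G(U_i,X_j)}{\lambda_j}\\&=R_{ij}-\frac{\lambda_i+\lambda_j}{L^2}-q_i-q_j\le-c(\lambda_i+\lambda_j)<0.\end{aligned}$$
Thus Case II is impossible, and the claim follows.

Applied to $(X_i,X_j)$, the claim yields
$$\|x_i-x_j\|^p\le2/L+9\eta\quad\text{if }n_1\le j\le i\text{ and }t_i-t_j\le1.$$
Let $i(j)$ be the largest index with $t_{i(j)}-t_j\le1$. Since $L$ and $\eta$ are arbitrary, $\max_{j\le n\le i(j)}\|x_n-x_j\|\to0$. Both $u_n$ and $y_n$ lie within $\beta_n$ of $x_n$, so uniform continuity gives $\max_{j\le n\le i(j)}\|v_n-Ax_j\|\to0$. Finally,
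$$x_j-x_{i(j)}=\sum_{j\le n<i(j)}h_nv_n\qquad\text{and}\qquad\sum_{j\le n<i(j)}h_n\to1.$$
Therefore $Ax_j\to0$. □

**Theorem 3.1.** *Assume (C1)–(C3). The sequence generated by Algorithm 3.1 is asymptotically regular in each of the following cases:*

(a) *$E$ is 2-uniformly smooth;*

(b) *$T$ is $\nu$-Hölder and $\nu+\nu^2+\dots+\nu^k>1$;*

(c) *$E$ is $p$-uniformly smooth with $1<p<2$, $\{\beta_n\}$ is nonincreasing, $T$ is $\nu$-Hölder, and $p(1+\nu+\dots+\nu^{k-1})>2$.*

*Proof.* We have $\|y_n^1-y_n^0\|\le\beta_n$ and
$$\|y_n^{m+1}-y_n^m\|\le\beta_n\,\omega(\|y_n^m-y_n^{m-1}\|).$$
Since $k\ge2$, it follows that $\|e_n\|=o(\beta_n)$. If $T$ is $\nu$-Hölder, then $\|e_n\|=O(\beta_n^s)$, where $s=1+\nu+\dots+\nu^{k-1}$.

By (3.2), every subgradient $g$ of $\Phi$ at $u_i-u_j$ satisfies
$$R_{ij}\le-g(v_i-v_j).\tag{3.4}$$
We verify (3.3) in each case.

In case (b), take $p=1$ and choose $g$ by (1.1) for the pair $u_i,u_j$. Since $v_n=Au_n+Tu_n-Ty_n$, we get $R_{ij}\le\omega(\|e_i\|)+\omega(\|e_j\|)$. As $\nu s>1$, (3.3) holds with $\delta_n=0$.

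In the other cases, let $\bar g=\Phi'(y_i-y_j)$. Since $v_n=Ay_n-e_n$, (1.1) gives
$$-\bar g(v_i-v_j)\le2\|e_i-e_j\|.\tag{3.5}$$
Combining (3.4), (3.5) and Lemma 2.1, we obtain
$$R_{ij}\le2\|e_i-e_j\|+8S\|e_i-e_j\|^{p-1}.\tag{3.6}$$
For $p=2$ this proves (3.3) with $\delta_n=0$, which settles (a).

For (c) we need a second estimate. Expand all four values of $\Phi$ in $R_{ij}$ about $y_i-y_j$. Use the upper bound of Lemma 2.1 for $\Phi(u_i-u_j)$ and the lower bound for the two subtracted terms. Together with (3.5), this gives
$$R_{ij}\le2\|e_i-e_j\|+S\|e_i-e_j\|^p(\lambda_i^{-1}+\lambda_j^{-1}).\tag{3.7}$$
Divide the indices into the intervals $I_m=\{n:2^{-m-1}<\beta_n\le2^{-m}\}$. If $j<i$ lie in the same interval, then (3.7) gives
$$R_{ij}=O(\beta_j^s+\beta_j^{ps-1})=o(\beta_j).$$

Call $j$ exceptional if some $i$ in a later interval satisfies $t_i-t_j\le L$. For such pairs, (3.6) gives $R_{ij}\le K\beta_j^{p-1}$ with a constant $K$. Put $\delta_j=K\beta_j^{p-1}$ for exceptional $j$, and $\delta_j=0$ otherwise. The sum of $h_j$ over the exceptional indices in one interval is at most $L$. Hence
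$$\sum_jh_j\delta_j\le KL\sum_m2^{-m(p-1)}<\infty.$$
Lemma 3.1 completes the proof. □

We turn to the counterexamples and discard the auxiliary notation above. Let $N$ be a norm on $\mathbb R^2$ with $N(\pm r,\pm s)=N(r,s)$ and $N(1,0)=N(0,1)=1$. Let $E_N$ be $\mathbb C\times\mathbb R$ with norm $N(|z|,|w|)$. The function
$$\mu(t)=\frac{N(1,t)-1}{t},\qquad t>0,$$
is nondecreasing and takes values in $[0,1]$.

Write $[w]_\xi$ for the point of $[-\xi,\xi]$ nearest to $w$. A pair of continuous functions $(a,\gamma)$ is a *block* if there are $\xi\in(0,1]$, $q\in(0,3]$ and $\kappa>0$ such that $a(0)=0$, $a(w)=a([w]_\xi)$, $\gamma(w)=\kappa|[w]_\xi|^q$, and
$$\mu(v/21)\,\frac{a(u)-a(u')}{u-u'}\ge21\kappa v^{q-1}\quad\text{whenever }-v\le u'<u\le v\le\xi.\tag{3.8}$$
In particular, $a$ is nondecreasing. Let $\Pi$ be the Euclidean projection of $\mathbb C$ onto the disc $|z|\le2$, and let
$$C_0=\{(z,w):|z|\le6,\ |w|\le1\}.$$

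**Lemma 3.2.** *Let $(a,\gamma)=\sum_l(a_l,\gamma_l)$ be a finite or uniformly convergent sum of blocks, with $|a|\le1$ and $\gamma\le1/7$. Then*
$$T(z,w)=\Big(\Pi z+\frac{\mathrm iz}2+\gamma(w)(1-z),\ -a(w)\Big)\tag{3.9}$$
*is a continuous pseudocontractive self-mapping of $C_0\subset E_N$, and $F(T)=\{0\}$.*

*Proof.* The first component has modulus at most $2+3+1$, so $T(C_0)\subset C_0$. A fixed point has $w=0$ and $z-\Pi z=\mathrm iz/2$, whence $z=0$.

Take distinct points $(z,w)$ and $(z',w')$, and put $r=|z-z'|$ and $s=|w-w'|$. Let $(\rho_1,\rho_2)$ be a norming functional for $(r,s)$ with $\rho_1,\rho_2\ge0$. Then $\rho_1\le1$, and consequently $\rho_2\ge\mu(s/r)$ if $r,s>0$. The functional
$$g(Z,W)=\rho_1\operatorname{Re}\Big(Z\,\frac{\overline{z-z'}}r\Big)+\rho_2\operatorname{sgn}(w-w')W$$
is norming for the difference of the two points. Its first term is omitted if $r=0$.

The terms $z-\Pi z$, $-\mathrm iz/2$ and $w$ of $A$ contribute nonnegatively to (1.1). It remains to consider the term $(\gamma_l(w)(z-1),a_l(w))$ of each block. Put
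$$v=\max\{|[w]_\xi|,|[w']_\xi|\},\qquad d=|[w]_\xi-[w']_\xi|\le s.$$
The contribution is clearly nonnegative if $r=0$ or $v=0$. Otherwise we use $|z-1|,|z'-1|\le7$ and $|\gamma_l(w)-\gamma_l(w')|\le3\kappa v^{q-1}d$. The contribution is then at least
$$\rho_1\kappa v^{q-1}(vr-21d)+\rho_2|a_l(w)-a_l(w')|.$$
This is nonnegative if $vr\ge21d$. If $vr<21d$, then $s/r>v/21$, so $\rho_2\ge\mu(v/21)$ and nonnegativity follows from (3.8). □

Apply Algorithm 3.1 to (3.9) with $\alpha_n=\beta_n\le1/20$. Write $x_n=(z_n,w_n)$ and $y_n^m=(z_n^m,w_n^m)$. The second coordinate evolves independently of the first:
$$w_n^m=(1-\beta_n)w_n-\beta_na(w_n^{m-1}),\qquad w_{n+1}=w_n^k.\tag{3.10}$$
Put $\Gamma_n=\gamma(w_n^{k-1})$ and $\psi_n=\frac12\sum_{m<n}\beta_m$. Call $n$ *active* if $\cos\psi_n\ge1/2$, and *idle* otherwise. Its *cost* is
$$c_n=\begin{cases}15\beta_n^2-\beta_n\Gamma_n/8,&n\text{ active},\\15\beta_n^2+2\beta_n\Gamma_n,&n\text{ idle}.\end{cases}$$

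**Lemma 3.3.** *Suppose that $z_1=1$ and that every finite interval of indices has total cost at most $1/8$. Then $|z_n|\ge1/4$ for all $n$, and $\inf_n\|x_n-Tx_n\|>0$.*

*Proof.* Put $\zeta_n=z_ne^{-\mathrm i\psi_n}$, and let $d_n$ be its distance from the convex set
$$D=\{\zeta:|\zeta|\le1,\ \operatorname{Re}\zeta\ge1/2\}.$$
Suppose that $d_n\le1/4$. Then $|z_n|\le5/4$ and $|z_n^{k-1}-z_n|\le12\beta_n$, so $\Pi$ fixes $z_n^{k-1}$. Hence
$$\big|z_{n+1}-(1+\mathrm i\beta_n/2)z_n-\beta_n\Gamma_n(1-z_n)\big|\le14\beta_n^2.$$
Multiplying by $e^{-\mathrm i\psi_{n+1}}$, we obtain
$$\big|\zeta_{n+1}-(1-\beta_n\Gamma_n)\zeta_n-\beta_n\Gamma_ne^{-\mathrm i\psi_n}\big|\le15\beta_n^2.$$
The point $e^{-\mathrm i\psi_n}$ belongs to $D$ if $n$ is active, and is always within distance $2$ of $D$. Convexity of the distance therefore gives
$$d_{n+1}-1/8\le\max\{d_n-1/8,0\}+c_n.$$
Since $d_1=0$, iterating this inequality and using the hypothesis shows inductively that $d_n\le1/4$ for all $n$. Thus $|z_n|\ge1/4$. The last assertion follows from compactness and $F(T)=\{0\}$. □

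A *turn* is the set of indices with $\psi_n\in[2\pi j-\pi/3,\ 2\pi j+5\pi/3)$ for some integer $j\ge0$. It is *complete* if $j\ge1$. Its active indices precede its idle ones. The sum of $\beta_n$ over a turn is at most $13$, and the sum over the active indices of a complete turn is at least $4$. If $\beta_n\le b$ on a part of a turn, then on that part
$$\sum c_n\le195b+2\sum_{\rm idle}\beta_n\Gamma_n-\frac18\sum_{\rm active}\beta_n\Gamma_n.\tag{3.11}$$
We shall make $\Gamma_n$ large at active indices and small at idle ones.

**Theorem 3.2.** *Let $1\le p<2$ and $k\ge2$. There are a $(1-p/2)$-Hölder pseudocontractive self-mapping $T$ of $C_0\subset E_p$ with a unique fixed point, a point $x_1\in C_0$ and an integer $n_0$ such that Algorithm 3.1 with*
$$\alpha_n=\beta_n=(n+n_0)^{-1/2}$$
*satisfies $\inf_n\|x_n-Tx_n\|>0$.*

*Proof.* Put $\nu=1-p/2\in(0,1/2]$.

*Step 1: A scalar model.* For $\Lambda\ge1$, let $\varphi(W)=W^\nu$ if $W\ge0$, and $\varphi(W)=-\Lambda|W|^\nu$ if $W<0$. Define
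$$Y_0(W)=W,\qquad Y_m(W)=W-\varphi(Y_{m-1}(W)),\qquad F=Y_k.$$
Since $\varphi$ is increasing, the even and the odd iterates are monotone in $m$, in opposite directions. The even ones are nondecreasing for $0\le W\le1$. They are nonincreasing for $-1\le W\le0$ and for $W\ge1$. Moreover,
$$W-W^\nu\le Y_m(W)\le W\qquad(W\ge1).\tag{3.12}$$

Let $W_*=0$ if $k$ is odd, and $W_*=1$ if $k$ is even. Then $Y_{k-1}(W_*)=0$. For $0<r\le1/2$, comparison with $Y_1$ for odd $k$ and with $Y_2$ for even $k$ gives
$$F(W_*+r)\le W_*+r-(r/4)^\nu,\qquad F(W_*-r)\ge W_*-r+\Lambda(r/4)^\nu.$$
Choose $r_0<1/2$ such that $(r/4)^\nu>3r$ for $0<r\le r_0$. Then fix $\Lambda$ so large that $F(W_*-r_0)>4$. By (3.12), $F(4)\ge2$.

Put $J(r)=[W_*-r,W_*+r]$ and $V=[W_*+r_0,4]$. For compact intervals, write $V'\to V''$ if $V''$ lies strictly between the values of $F$ at the endpoints of $V'$. For $0<r,r'\le r_0$, we have shown that
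$$J(r)\to J(r')\ \text{ if }r'\le2r,\qquad J(r_0)\to V,\qquad V\to J(r).\tag{3.13}$$
Also $\min_VY_{k-1}>0$. This follows from (3.12) where $W>1$, and from $Y_{k-1}(W)\ge W$ where $k$ is odd and $0<W\le1$.

*Step 2: The mapping.* Put $\kappa=H\nu/1323$, with $H$ so large that $\kappa HY_{k-1}^{p/2}>3600$ on $V$. Define
$$a(w)=H\varphi([w]_\xi),\qquad\gamma(w)=\kappa|[w]_\xi|^{p/2},$$
where $\xi\le1$ is small enough that $|a|\le1$ and $\gamma\le1/7$.

In $E_p$ we have $\mu(t)\ge t^{p-1}/3$ for $t\le1$, so $\mu(v/21)\ge v^{p-1}/63$. The difference quotients of $a$ on $[-v,v]$ are at least $H\nu v^{\nu-1}$. Hence (3.8) holds with $q=p/2$, and Lemma 3.2 applies. The mapping (3.9) is $\nu$-Hölder because $p/2\ge\nu$.

*Step 3: The orbit.* Choose $r_1=2^{-j}r_0$ such that $\kappa H|Y_{k-1}|^{p/2}<1$ on $J(r_1)$. Put $s_n=(H\beta_n)^{2/p}$ and $w_n=s_nW_n$. For large $n_0$ and $W_n\in[-1,4]$, the truncation at $\xi$ has no effect in (3.10). Thus $w_n^m=s_nY_{n,m}(W_n)$, where
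$$Y_{n,0}(W)=W,\qquad Y_{n,m}(W)=(1-\beta_n)W-\varphi(Y_{n,m-1}(W)).$$
Consequently,
$$W_{n+1}=F_n(W_n):=\frac{s_n}{s_{n+1}}Y_{n,k}(W_n),\qquad\Gamma_n=\kappa H\beta_n|Y_{n,k-1}(W_n)|^{p/2}.$$

As $n_0\to\infty$, we have $Y_{n,m}\to Y_m$ and $F_n\to F$, uniformly in $n$ and on $[-1,4]$. For large $n_0$, the finitely many relations (3.13) among $J(r_1),J(2r_1),\dots,J(r_0),V$ therefore hold for every $F_n$. In addition,
$$\Gamma_n\ge3600\beta_n\ \text{ if }W_n\in V,\qquad\Gamma_n\le\beta_n\ \text{ if }W_n\in J(r_1).$$
Prescribe the interval $J(r_1)$ at every idle index. Along each run of active indices, prescribe
$$J(r_1),\ J(2r_1),\ \dots,\ J(r_0),\ V,\ J(r_0),\ V,\ \dots$$
By (3.13) and Lemma 2.2, some orbit follows these intervals. Take its initial value for $w_1$, and let $z_1=1$.

*Step 4: The cost.* Let $b$ be the first step size in a turn. Since $\beta_{n+1}^{-1}-\beta_n^{-1}\le\beta_n/2$, all step sizes in that turn lie in $[b/2,b]$. By (3.11), any part of it costs at most $221b$.

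For large $n_0$, the indices assigned to $V$ in a complete turn have $\sum\beta_n\ge1$. Such a turn therefore costs at most $221b-1800b/8<0$. Every finite interval of indices consists of complete turns and at most two further parts. Its cost is thus at most $442\beta_1$, which is below $1/8$ for large $n_0$. Lemma 3.3 finishes the proof. □

**Corollary 3.1.** *Let $1\le p<2$ and $0<\nu\le1$. The following are equivalent:*

(i) *$\nu>1-p/2$;*

(ii) *there is $k\ge2$ such that Algorithm 3.1 is asymptotically regular whenever (C1)–(C3) hold, $E$ is $p$-uniformly smooth, $T$ is $\nu$-Hölder and $\{\beta_n\}$ is nonincreasing.*

*Proof.* If (i) holds and $k$ is large, Theorem 3.1(b) applies for $p=1$, and Theorem 3.1(c) applies for $p>1$. If (i) fails, the mappings of Theorem 3.2 are $\nu$-Hölder, so (ii) fails. □

We next show that 2-uniform smoothness is the exact requirement for uniformly continuous mappings.

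**Theorem 3.3.** *Let $E$ be a real Banach space and let $k\ge2$. The following are equivalent:*

(i) *$E$ is 2-uniformly smooth;*

(ii) *Algorithm 3.1 is asymptotically regular whenever (C1)–(C3) hold in $L_2([0,1];E)$;*

(iii) *$\inf_n\|x_n-Tx_n\|=0$ whenever (C1)–(C3) hold in $L_2([0,1];E)$ with $C$ compact and three-dimensional.*

*Proof.* Inequality (2.1) with $p=2$ passes to $L_2([0,1];E)$ by integration. Hence (i) implies (ii), by Theorem 3.1(a), and (ii) implies (iii). Suppose that (i) fails. We construct a counterexample to (iii).

*Step 1: A three-dimensional subspace.* Put
$$\Delta(x,y)=\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big)-\|x\|^2\ge0.$$
By homogeneity, for each $m\ge1$ there are $f_m,g_m\in E$ and $\tau_m>0$ with
$$\|f_m\|=\|g_m\|=2^{-m},\qquad\Delta(f_m,\tau_mg_m)>8^m\|\tau_mg_m\|^2=2^m\tau_m^2.$$
The triangle inequality gives $8^m<1+2/\tau_m$, so $\tau_m\to0$. Let $f_0=0$, and let $g_0$ be a unit vector.

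Associate with $(z,w)$ the function
$$(m,\vartheta,\sigma)\mapsto\operatorname{Re}(ze^{\mathrm i\vartheta})f_m+\sigma wg_m$$
on $\{0,1,\dots\}\times[0,2\pi]\times\{-1,1\}$. Use counting measure on the first factor and uniform probability measures on the others. The resulting Bochner $L_2$ space is isometric to $L_2([0,1];E)$.

The squared norm of this function has the form $\Psi(|z|,|w|)$, and
$$\Psi(1,t)-\Psi(1,0)=\sum_{m\ge0}\frac1{2\pi}\int_0^{2\pi}\Delta(f_m\cos\vartheta,tg_m)\,d\vartheta.$$
The term $m=0$ equals $t^2$. By convexity and homogeneity, $\Delta(cx,y)\ge|c|\Delta(x,y)$ for $|c|\le1$. The sum at $t=\tau_m$ is therefore at least $(2/\pi)2^m\tau_m^2$.

After rescaling the two coordinates, we obtain an isometric copy of a space $E_N$ for which, with some $c\in(0,1]$,
$$\mu(t)\ge ct\quad(0<t\le1),\qquad\limsup_{t\to0}\mu(t)/t=\infty.$$

Suppose that $\mu(\tau)=R^2\tau$ with $R\ge1$, and put $\xi=R\tau\le\sqrt\tau$. For $t\le\tau$ we have $\mu(t)\ge ct\ge cRt^2/\xi$. For $\tau\le t\le\xi$ we have $\mu(t)\ge R\xi\ge cRt^2/\xi$. Hence there are $\xi_l\to0$ and $Q_l\to\infty$ such that
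$$\mu(t)\ge Q_lt^2/\xi_l\qquad(0<t\le\xi_l).\tag{3.14}$$

*Step 2: The mapping.* Set
$$M=4^k,\qquad K=1800(4M^2)^3,\qquad\eta_l=(21^3K/Q_l)^{1/2},\qquad b_l=\xi_l/\eta_l.$$
Since $Q_l\xi_l\le1$, we have $Kb_l\le\eta_l$. Pass to a subsequence with
$$\xi_{l+1}\le\xi_l/2,\qquad\eta_{l+1}\le\eta_l/2,\qquad b_{l+1}\le b_l/(2K).$$
By dropping initial terms, we take $\xi_1,\eta_1,b_1$ as small as required below, depending only on $k$. Define
$$a(w)=\sum_l\eta_l\frac{[w]_{\xi_l}}{\xi_l},\qquad\gamma(w)=K\sum_lb_l\left|\frac{[w]_{\xi_l}}{\xi_l}\right|^3.$$
By (3.14), each pair of summands is a block. Also $\gamma\le|a|\le2\eta_1\le1/7$, so Lemma 3.2 applies. For $|w|\le\xi_l$ we have
$$Kb_l|w/\xi_l|^3\le\gamma(w)\le2Kb_l|w/\xi_l|^3+b_l.\tag{3.15}$$
The upper bound uses $b_j/\xi_j\le b_l/\xi_l$ for $j\le l$, and $K\sum_{j>l}b_j\le b_l$.

*Step 3: Two kinds of steps.* The function $a$ is odd, and is nondecreasing and concave on $[0,\infty)$. Hence $B(w)=|w|/a(|w|)$ is nondecreasing in $|w|$, and $B(w)\le b_l$ for $0<|w|\le\xi_l$.

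Consider (3.10) with initial value $w\ne0$. If $\beta\le\frac14\min\{B(w),1\}$, induction on $m$ shows that $w^m$ has the sign of $w$ and
$$|w|/2\le|w^m|\le|w|-\beta a(|w|)/2\qquad(1\le m\le k).\tag{3.16}$$
If $\beta=3B(w)\le1$ and $|w^{m-1}|\ge|w|$, then $3|w|\le\beta|a(w^{m-1})|\le3|w^{m-1}|$. For this step size, induction gives
$$2|w|\le|w^m|\le M|w|\qquad(1\le m\le k).\tag{3.17}$$

*Step 4: The parameters.* Start from $x_1=(1,\xi_1/M)$, and take $\alpha_n=\beta_n$. We choose the step sizes in stages $l=1,2,\dots$, each having two phases.

In the first phase, use $\beta_n=\frac14\min\{B(w_n),b_l\}$ as long as $|w_n|>\xi_l/M$. This phase is finite by (3.16), and it is empty for $l=1$.

In the second phase, define a target $\sigma_n$ equal to $\xi_l/M^2$ at active indices and to $\xi_l/(KM^2)$ at idle ones. Take
$$\beta_n=\begin{cases}3B(w_n),&|w_n|<\sigma_n,\\B(w_n)/4,&|w_n|\ge\sigma_n.\end{cases}$$
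End the phase as soon as its sum of $\beta_n^2$ reaches $1$.

By (3.16) and (3.17), throughout the second phase we have
$$\xi_l/(2KM^2)\le|w_n|\le\xi_l/M.$$
Its step sizes are therefore bounded below, so it is finite. Since $\beta_n\le3b_l$ in stage $l$, condition (C3) holds.

In the second phase, each step either multiplies $|w_n|$ by a factor in $[2,M]$ or by a factor in $[1/2,7/8]$. While the target is unchanged, $|w_n|$ therefore enters $[\sigma_n/2,M\sigma_n]$ within $n_*$ steps and stays there, where $n_*$ depends only on $k$. From then on $|w_n^{k-1}|\in[\sigma_n/4,M^2\sigma_n]$, and (3.15) gives
$$\Gamma_n\ge1800b_l\ \text{ at active indices},\qquad\Gamma_n\le2b_l\ \text{ at idle indices}.$$
During the preceding steps, $\Gamma_n\le3Kb_l$.

*Step 5: The cost.* We may assume that $9n_*Kb_1\le1$. Any part of a turn contained in a second phase then has $\sum_{\rm idle}\beta_n\Gamma_n\le27b_l$. By (3.11), with $b=3b_l$, its cost is at most $639b_l$. A complete turn in that phase also has $\sum_{\rm active}\beta_n\Gamma_n\ge5400b_l$, so its cost is negative.

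In a first phase, $\Gamma_n\le a(|w_n|)$ and $\beta_n\le\eta_l\le Ma(|w_n|)$. Thus (3.16) gives
$$c_n\le(30M+4)(|w_n|-|w_{n+1}|).$$
Any part of the first phase of stage $l\ge2$ consequently costs at most $34\xi_{l-1}$.

It follows that every finite interval of indices costs at most $\sum_l(34\xi_l+1278b_l)\le1/8$. Lemma 3.3 shows that (iii) fails. □

## 4. Applications

**4.1. Lebesgue spaces.** The preceding results answer the first part of Question 1.1 for all spaces $L_p[0,1]$.

**Corollary 4.1.** *Let $1\le p\le\infty$. The iteration (1.2) is asymptotically regular for all data satisfying (C1)–(C3) in $L_p[0,1]$ if and only if $2\le p<\infty$.*

*Proof.* Sufficiency follows from Theorem 3.1(a). For $p<2$, apply Theorem 3.2 and the embedding of $E_p$ in $L_p[0,1]$. The space $L_\infty[0,1]$ contains every separable Banach space isometrically, and in particular it contains $E_1$. □

**4.2. Approximation of fixed points.**

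**Corollary 4.2.** *Assume the hypotheses of one of the cases of Theorem 3.1.*

(a) *If $C$ is compact, then $\operatorname{dist}(x_n,F(T))\to0$.*

(b) *If $C$ is closed and $E$ is a uniformly convex Banach space, then every weak cluster point of $\{x_n\}$ lies in $F(T)$.*

*If the fixed point is unique, then $\{x_n\}$ converges to it, strongly in (a) and weakly in (b).*

*Proof.* Part (a) follows from asymptotic regularity and continuity.

For (b), we use Deimling's theorem [12] that a continuous strongly pseudocontractive self-mapping of a closed convex subset of a Banach space has a unique fixed point. Applied to $y\mapsto(x+Ty)/2$, it gives $Rx\in C$ with $Rx+ARx=x$. By (1.1), $R$ is nonexpansive, $F(R)=F(T)$ and $\|x-Rx\|\le\|Ax\|$. Browder's demiclosedness principle [4] states that, in this setting, weak limits of sequences with $\|x_n-Rx_n\|\to0$ are fixed points of $R$.

The last assertion follows from compactness in (a) and weak compactness in (b). □

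## 5. Examples

**Example 5.1.** Let $2\le p<\infty$, and regard complex $L_p[0,1]$ as a real space. It is 2-uniformly smooth. Let $C=\{x:|x(t)|\le6\text{ a.e.}\}$, and let $\vartheta$ be a measure-preserving transformation of $[0,1]$. Take a continuous nondecreasing function $\sigma\colon\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$, and define
$$(Tx)(t)=\Pi\big(x(\vartheta t)\big)+\frac{\mathrm i}2x(t)-\sigma(\operatorname{Re}x(t)).$$
This is a uniformly continuous self-mapping of $C$. It is pseudocontractive because its first term is nonexpansive and the negatives of the other two terms are pointwise monotone.

If $\sigma(s)=1/|\log(s-1)|$ for $s>1$ close to $1$, then $T$ is not Hölder of any order. Equality holds in (1.1) on small constant functions, so $T$ is not strongly pseudocontractive. Theorem 3.1(a) nevertheless applies to every starting point and all parameters satisfying (C3).

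**Example 5.2.** Table 1 gives, to three decimals, the Hölder exponents above which Theorem 3.1 guarantees asymptotic regularity. By Theorem 3.2, no value of $k$ gives such a guarantee at the exponent in the last column.

Table 1. Sufficient and critical Hölder exponents.

| Setting | $k=2$ | $k=3$ | $k=4$ | Critical exponent |
|---|---|---|---|---|
| Arbitrary normed spaces | 0.618 | 0.544 | 0.519 | $1/2$ |
| $L_{3/2}[0,1]$, $\{\beta_n\}$ nonincreasing | 0.333 | 0.264 | 0.253 | $1/4$ |

## 6. Conclusions

For uniformly continuous pseudocontractive self-mappings of bounded convex sets, Ishikawa's conditions guarantee asymptotic regularity in every 2-uniformly smooth space. The same guarantee in $L_2([0,1];E)$ forces $E$ to be 2-uniformly smooth. For smoothness of power type $p<2$ and nonincreasing inner step sizes, additional inner steps handle every Hölder exponent above $1-p/2$, and no fixed number of them handles that exponent itself.

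We have not determined the exact Hölder threshold for a fixed $k$. For the classical iteration in arbitrary normed spaces, our results place it between $1/2$ and $(\sqrt5-1)/2$. The counterexamples use particular starting points, and the one in Theorem 3.3 also uses step sizes adapted to the space. Convergence of the whole sequence is asserted only under the uniqueness assumption in Corollary 4.2.
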